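# Influence Maximization over Long Campaigns with Similarity-Driven Influence Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Teng et al., friends who adopt the same items influence each other more strongly in later promotions. We ask how many adoptions the best campaign must miss once this feedback is taken into account. For one new item per promotion and full preferences, we determine the answer up to logarithmic factors on every fixed connected network. With $T$ promotions, $k\ge2$ seeds in each, and strengths given by Jaccard similarity, it is $T^{\max\{0,1-k/\ell\}}$, where $\ell$ is the number of leaves of the network's bridge tree. Dice and cosine similarity halve the exponent. A random rotation of seeds that observes no outcomes attains the bound, and no adaptive policy does better. We also find the optimal exponent for every total budget of at least $T$, extend the result to directed networks, and solve the Jaccard dynamics exactly for fixed seeds.

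## I. Introduction

Influence maximization (IM) [2] selects seeds for one item in a network whose tie strengths are fixed. Teng et al. [1] introduce IMDPP, in which a company runs a sequence of promotions and each adoption changes the state of the network. One of its four dynamic factors is *influence learning*: the strength of a tie follows the similarity of the two friends' adoptions. The analysis in [1] bounds every strength by its extreme values, so it does not say where this feedback leads or how a company should steer it.

Consider a user Ann whose only friend is Ben. Whenever Ben adopts an item and fails to convince Ann, their similarity drops, and the next failure becomes more likely. If Ann is seeded and Ben gets the item elsewhere, their similarity rises without the tie being used. A seed therefore buys adoptions now and also trains ties for later.

Three difficulties follow.

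1. *Persistent failures.* A tie that is the only route between two groups has no second route to correct its failures.
2. *Competition for training.* Seeds that train one tie send the item across other ties, which may fail.
3. *Unlucky starts.* The objective is an expectation, so rare histories in which many ties weaken together must be controlled.

We isolate these effects in *IM with Influence Learning (IMIL)*. This is the case of IMDPP with full preferences, no item associations, unit costs and importance, and one new item per promotion. The optimal growth rate of missed adoptions turns out to depend on the network through a single integer $\ell$, the number of leaves of its bridge tree. The initial strengths do not affect the exponent.

**Table I.** Optimal expected number of missed adoptions, up to logarithmic factors, in a network with a bridge.

| Budget | Jaccard | Dice or cosine |
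|---|---|---|
| $k$ seeds per promotion, $2\le k\le\ell$ | $T^{1-k/\ell}$ | $T^{(1-k/\ell)/2}$ |
| $2T$ seeds, freely allocated | $1$ | $1$ |
| $T$ seeds, freely allocated | $T^{1/2}$ | $T^{1/3}$ |

The contributions are as follows.

- We prove a lower bound for all adaptive policies, for a class of similarity rules and every budget of at least one seed per promotion on average (Theorem 1).
- We give a non-adaptive algorithm that matches it. Its approximation ratio tends to one (Theorem 2).
- For Jaccard similarity and fixed seeds, we compute the limiting spread exactly. Such a campaign misses a constant fraction of all adoptions unless it seeds every leaf of the bridge tree (Theorem 3).
- We extend the exponent to strongly connected directed networks (Theorem 4), and show that imperfect preferences change the behavior (Proposition 1).

The results are asymptotic in $T$. The hidden constants and powers of $\ln T$ depend on the network and can be large.

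## II. Related Work

IM with fixed probabilities has a $(1-1/e-\epsilon)$-approximation [2]. Multi-round IM [3] and online IM [4] repeat the cascade, but the seeds never change the edge probabilities. Lu et al. [5] let adoptions change preferences for other items on fixed ties. The closest work is [1], which allows the ties to change. Its stated ratio, for a more general problem than ours, is below $1-1/\sqrt e$ and decays exponentially with the cascade depth. For IMIL, we obtain a ratio tending to one and the optimal exponent of the remaining loss.

Crandall et al. [7] document the feedback between similarity and influence. Goyal et al. [6] estimate strengths from action logs with Jaccard and conditional-frequency rules, which motivate ours. We study what happens when such an estimate drives the next cascade. Theorem 3 and Proposition 1 echo the sociological accounts of bridges as weak ties [13] and of the need for wide bridges [14].

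An isolated Jaccard tie is a Pólya urn. The Beta representation and rising-factorial martingales of urns are classical [8]. Shah et al. [9] and Nadkarni et al. [10] control reinforced populations in bandit problems and obtain polynomial rates, and early balanced training is central to [9]. Neither work has a network. Here there is one urn per tie, and the urns interact through reachability.

The parameter $\ell$ is the optimum of a source location problem [11], [12], namely the fewest sources from which every other user has two edge-disjoint paths. To our knowledge, it has not been connected to IM rates before.

## III. Problem Formulation

Let $G=(V,E)$ be a connected undirected network with $n$ users and $m$ edges. Promotion $t\in\{1,\dots,T\}$ introduces a new item at a possibly empty seed set $S_t$. Each edge has two independent coins, one per direction, and each coin is *live* or *dead*. The adopters $R_t$ are the users reachable from $S_t$ through live coins.

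For an edge $e$, let $a_e(t)$ count the items owned by both endpoints after promotion $t$, and let $d_e(t)$ count those owned by exactly one. The counts include earlier purchases, with $a_e(0),d_e(0)\ge1$. Put
$$z_e=a_e+d_e,\qquad y_e=d_e/z_e,\qquad h=\max_e z_e(0).$$
Thus $y_e$ is the Jaccard distance, and $z_e(t)\le h+t$.

**Definition 1 (Similarity rule).** A rule has *sensitivity* $s\in(0,1]$ if there is a constant $K\ge0$ with the following property. Each coin of $e$ in promotion $t+1$ is dead with a probability $f$ that is determined by the past and satisfies
$$sy-Ky^2\le f\le\min\{y,\ sy+Ky^2\},\qquad y=y_e(t).\tag{1}$$

Jaccard similarity has $f=y$, so $s=1$. Dice similarity has $f=y/(2-y)$, and cosine similarity has $1-\sqrt{1-y}\le f\le y/(2-y)$. Both have $s=1/2$.

In [1], strengths are refreshed after every diffusion step. The current item then counts as one disagreement at the moment of any attempt, which amounts to increasing $d_e(0)$ by one.

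**Definition 2 (IMIL).** Given a cap $k\ge2$ and an integer $0\le B\le(k-1)T$, choose seeds with $|S_t|\le k$ and $\sum_t|S_t|\le T+B$ to maximize $\mathbb E\sum_t|R_t|$. A policy may be randomized and may observe all past coins. Its *loss* is $L=nT-\sum_t|R_t|$, and $L^*$ is the infimum of $\mathbb E L$ over all policies.

A *bridge* is an edge whose deletion disconnects $G$. Deleting all bridges leaves *blocks*, which the bridges join into the *bridge tree*. Unless stated otherwise, we assume that $G$ has a bridge.

**Table II.** Notation.

| Symbol | Meaning |
|---|---|
| $\ell\ge2$ | number of leaves of the bridge tree |
| $\kappa$ | $\min\{1,k/\ell\}$ |
| $D_0$ | $T^{s/(1+s\kappa)}$ |
| $H$ | $\min\{T,\max\{B,D_0\}\}$ |
| $\Lambda$ | $(T/H^\kappa)^s$, the optimal rate |
| $\delta$ | $1/\ln T$ |

We have $1\le\Lambda\le D_0$, with $\Lambda=D_0$ when $B\le D_0$. For $B=(k-1)T$, we have $\Lambda=T^{s(1-\kappa)}$. Throughout, $T$ is sufficiently large. Constants may depend on $G$, $h$, $s$, $K$ and $k$, but not on $B$ or the policy.

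To describe one promotion, delete $e$ and count how many of its endpoints are still reached.

- If none is, $e$ is *dormant* and its counts do not change.
- If both are, $e$ is *confirmed* and $a_e$ increases by one.
- If one is, $e$ is *tested*. Then $d_e$ increases if the coin leaving that endpoint is dead, and $a_e$ increases otherwise.

The status of $e$ does not depend on its own coins.

**Lemma 1.** *Fix an edge, and condition on the past, the current seeds and the coins of all other edges. Write $d,z,y$ for its current values and $f$ for the failure probability if it is tested.*

*(a) For an integer $p\ge1$, let $M_p=\prod_{i=0}^{p-1}\frac{d+i}{z+i}$. A confirmation multiplies $M_p$ by $z/(z+p)$, and $M_p$ never increases in expectation. Moreover, $y^p\le M_p\le1$ and $M_1=y$.*

*(b) A confirmation multiplies $y$ by $1-\frac1{z+1}$. A test multiplies it in expectation by $1-\frac{1-f/y}{z+1}$.*

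*(c) Let $g(d)=\prod_{i=1}^{d-1}(1-\frac1{2i})$. Then $g(d)$ never increases, and a test multiplies it in expectation by $1-\frac f{2d}$. Moreover, $\frac1{2\sqrt d}\le g(d)\le1$.*

*Proof.* A test multiplies $M_p$ in expectation by $\frac z{z+p}(1+\frac{fp}d)$, which is at most one because $f\le d/z$. This gives (a), and $p=1$ gives (b). For (c), use $g(d+1)=g(d)(1-\frac1{2d})$ and the standard bound $g(j+1)=\binom{2j}j4^{-j}\ge\frac1{2\sqrt j}$ for $j\ge1$. ∎

We also use Ville's inequality: a nonnegative supermartingale with initial mean $\mu$ ever exceeds $x$ with probability at most $\mu/x$.

**Theorem 1.** *Every policy satisfies $\mathbb E L+h=\Omega\big(\Lambda/(\ln T)^{2mh+1}\big)$.*

*Proof.* We first condition on a perfect start. After it, almost every promotion tests the bridge of each unseeded leaf block, and we show that one of these bridges fails often.

*Normalization.* Let $D$ be the number of unseeded promotions, and $N$ the number with at least two seeds. The budget gives $(T-D)+N\le T+B$, so $N\le\min\{T,B+D\}$.

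Discard the unseeded promotions, which change no count. Append $D$ fictitious single-seed promotions with $f=sy$, and index the resulting steps by $j=1,\dots,T$. A real step that increases $d_e$ misses an adoption, and each fictitious step can be charged to an unseeded promotion. Hence
$$L\ge\max\{D,\ d_e(T)-h\}\quad\text{for every }e.\tag{2}$$

*A perfect start.* Let $r=\lceil8mh\ln T\rceil$, and let $\mathcal A$ be the event that all coins are live in the first $r$ steps. After $j$ such steps, $1-y_e\ge\frac{1+j}{1+j+h}$. Therefore
$$\Pr(\mathcal A)\ge\prod_{j=0}^{r-1}\Big(\frac{1+j}{1+j+h}\Big)^{2m}=\binom{r+h}h^{-2m}\ge(r+1)^{-2mh}.$$
Condition on $\mathcal A$. Then $y_e(r)\le h/r\le\delta/(8m)$ for every $e$.

*Three likely events.* First, by Lemma 1(a) and Ville's inequality, all $y_e$ stay at most $\delta$ from step $r$ onward, except with probability $1/8$.

Second, let $Z_j$ indicate that some coin is dead in step $j>r$. Then $\mathbb EZ_j\le2\sum_e\mathbb Ey_e(j-1)\le\delta/4$. By Markov's inequality, $\sum_{j>r}Z_j/j\le1$ except with probability $1/4$.

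Third, let $e_1,\dots,e_\ell$ be the bridges attached to the leaf blocks, allowing $e_1=e_2$. Let $U_{ij}$ indicate that $e_i$ is tested in step $j$ and that $y_{e_i}(j-1)\le\delta$. Put
$$X_i(t)=\sum_{r<j\le t}\frac{U_{ij}}{h+j},\qquad s_-=s-K\delta>0 .$$
When $U_{ij}=1$, condition (1) gives $f/d\ge s_-/z\ge s_-/(h+j)$. By Lemma 1(c), the process $g(d_{e_i}(t))\exp(s_-X_i(t)/2)$ is a supermartingale that starts at most at one. Except with probability $1/4$, all $\ell$ of these processes end at most at $4\ell$. In that case,
$$d_{e_i}(T)\ge\frac{\exp(s_-X_i(T))}{64\ell^2}\ge\frac{\exp(sX_i(T)-K)}{64\ell^2},\tag{3}$$
where we used $X_i(T)\le\ln T$.

All three events hold with conditional probability at least $3/8$. Assume that they do.

*Counting tests.* Let $I_j$ indicate that step $j$ has at least two seeds, and suppose that $Z_j=0$. With one seed, every $e_i$ is tested. With several seeds, at least $\ell(1-\kappa)$ leaf blocks are unseeded, and their bridges are tested. Thus, for every $j>r$,
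$$\frac1\ell\sum_iU_{ij}\ge1-\kappa I_j-Z_j.$$
Since $\sum_jI_j/j\le1+\ln(1+N)$, some $i$ satisfies
$$X_i(T)\ge\ln\frac T{h+r+1}-\kappa\ln(1+N)-2 .$$
By (2) and (3),
$$L+h=\Omega\Big(\frac{T^s}{(1+N)^{s\kappa}\ln T}\Big).$$
If $D<D_0$, then $1+N\le3H$, so this is $\Omega(\Lambda/\ln T)$. If $D\ge D_0$, then $L\ge D_0\ge\Lambda$ directly. Multiplying by $\frac38\Pr(\mathcal A)$ proves the theorem. ∎

## IV. Approximation Algorithm

### A. Algorithm Overview

The algorithm, *Seed Rotation*, answers the three difficulties in turn. It places seeds in leaf blocks, because a bridge can be confirmed only when both of its sides are seeded. It rotates these seeds uniformly, because the least-trained bridge determines the exponent. Finally, it begins with a short warm-up that makes unlucky histories negligible.

Promotion $t$ changes a similarity by about $1/t$, so all extra seeds are spent as early as possible.

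### B. Algorithm Description

Choose one representative user in each leaf block. The blocks can be found in linear time [15]. Set
$$k'=\min\{k,\ell\},\qquad\lambda=\lceil\ln T\rceil,\qquad\rho=6\lambda^{m+1},\qquad t_0=m\rho,$$
$$P=\max\{t_0,\lfloor H/(2\ell)\rfloor\},\qquad D=\max\{0,(k'-1)P-B\}.$$

1. *Warm-up, promotions $1,\dots,t_0$.* Make $\rho$ passes through the edges. In each promotion, seed the two endpoints of the current edge.
2. *Rotation, promotions $t_0+1,\dots,P$.* Seed a fresh, uniformly random set of $k'$ representatives.
3. *Maintenance, promotions $P+1,\dots,T-D$.* Seed any one user.

The last $D$ promotions are unseeded. The schedule fits because $P+D\le k'P\le T$. Its cost is at most $T+(k'-1)P-D\le T+B$.

**Example 1.** Take a star with four leaves, Jaccard similarity and $2T$ seeds in total. Repeating any pair of seeds misses $\Theta(T)$ adoptions, by Theorem 3 below. Rotating pairs of leaves misses about $\sqrt T$, which is optimal under the cap $k=2$. With $k=4$, the same total budget can be spent early, and the loss is polylogarithmic.

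### C. Theoretical Results

**Lemma 2.** *With probability at least $1-m/T$, we have $y_e(t)\le\delta$ for all $e$ and all $t\ge t_0$.*

*Proof.* Fix $e$ and take $p=m\lambda$. In pass $i$, the promotion that seeds both endpoints confirms $e$, and at that time $z_e\le m(h+i)$. By Lemma 1(a),
$$\mathbb EM_p(t_0)\le\prod_{i=1}^{\rho}\frac{h+i}{h+i+\lambda}=\prod_{j=1}^{\lambda}\frac{h+j}{h+\rho+j}\le\Big(\frac{2\lambda}\rho\Big)^{\lambda}\le\frac{\delta^p}T .$$
Here we used $h\le\lambda$, $1/\lambda\le\delta$ and $3^{-\lambda}\le1/T$. Since $M_p\ge y_e^p$, Ville's inequality and a union bound over the edges finish the proof. ∎

**Lemma 3.** *In a rotation promotion, each bridge has seeds on both sides with probability at least $\kappa$.*

*Proof.* Suppose that one side contains $j$ representatives, where $1\le j\le\ell-1$. The number of $k'$-sets lying on a single side is $\binom j{k'}+\binom{\ell-j}{k'}$. This is convex in $j$, and $k'\ge2$, so it is at most $\binom{\ell-1}{k'}=(1-\kappa)\binom\ell{k'}$. ∎

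**Theorem 2.** *Seed Rotation has expected loss $O(\Lambda(\ln T)^{m+2})$. Consequently,*
$$L^*+1=\tilde\Theta(\Lambda),$$
*where $\tilde\Theta$ hides powers of $\ln T$. The approximation ratio is $1-\tilde O(\Lambda/T)$, which tends to one.*

*Proof.* Let $\tau$ be the first $t\ge t_0$ at which some $y_e(t)>\delta$. Fix $e$ and a time $t$ with $t_0\le t<T-D$. Put $\kappa_t=\kappa$ if $t<P$, and $\kappa_t=0$ otherwise. Condition on a past with $\tau>t$.

In promotion $t+1$, the coins of all other edges are live with probability at least $1-2m\delta$. In that case $e$ is not dormant. It is moreover confirmed if it is not a bridge, or if both of its sides are seeded. By Lemma 3,
$$\Pr(\text{not dormant})\ge1-2m\delta,\qquad\Pr(\text{confirmed})\ge(1-2m\delta)\kappa_t .$$

Let $s_+=\min\{1,s+K\delta\}$, so that $f/y\le s_+$ by (1). By Lemma 1(b), $y_e$ is multiplied in expectation by at most $1-\psi/(h+t+1)$, where
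$$\psi=(1-s_+)\Pr(\text{not dormant})+s_+\Pr(\text{confirmed})\ge1-s+s\kappa_t-(2m+K)\delta .$$

Write $w_t=\mathbb E[y_e(t)\mathbf 1_{\tau>t}]$. We have shown that
$$w_{t+1}\le w_t\exp\Big(-\frac{1-s+s\kappa_t-(2m+K)\delta}{h+t+1}\Big).$$
The terms containing $\delta$ sum to at most $2m+K$ over all $t$. Iterating, and using $1-s+s\kappa\le1$, gives
$$w_t=O\big(t_0\,t^{s-1}\min\{t,P\}^{-s\kappa}\big).\tag{4}$$

A seeded promotion misses a user only if some coin is dead. The expected loss in promotion $t+1$ is therefore at most $2n\sum_e\mathbb Ey_e(t)$. Lemma 2 gives $\mathbb Ey_e(t)\le w_t+m/T$.

The function $t^s\min\{t,P\}^{-s\kappa}$ is nondecreasing, and $P\ge H/(4\ell)$. Summing (4) thus bounds the loss of rotation and maintenance by
$$O\big(t_0\ln T\cdot T^sP^{-s\kappa}\big)+O(1)=O(t_0\Lambda\ln T).$$

The warm-up loses at most $nt_0$, and the unseeded promotions lose $nD$. If $P=t_0$, then $D\le\ell t_0$. Otherwise $(k'-1)P\le H/2$. In that case $D=0$ when $B\ge D_0$, and $D\le H=\Lambda$ when $B<D_0$.

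Since $t_0=O((\ln T)^{m+1})$, the upper bound follows. Theorem 1 gives the matching lower bound. ∎

If $G$ has no bridge, take $k'=2$ and $P=t_0$. Every edge is then confirmed with probability at least $1-2m\delta$ before time $\tau$. The same proof with $\kappa_t=1$ gives loss $O((\ln T)^{m+2})$ for every $B\ge0$.

## V. Detailed Derivation for the Dynamics

### A. Fixed Seeds

A company that solves IM once and reuses the answer has $S_t=S$ for all $t$. Let $C_v$ be the set of edges whose individual deletion separates $v$ from $S$. Call an edge *separating* if it lies in some $C_v$.

**Theorem 3.** *Under Jaccard similarity with a fixed nonempty seed set $S$, every non-separating tie has strength tending to one almost surely. The expected strength of a separating tie never changes. Moreover, $\mathbb E|R_t|$ is nondecreasing in $t$, and*
$$\lim_{t\to\infty}\mathbb E|R_t|=\sum_{v\in V}\ \prod_{e\in C_v}\frac{a_e(0)}{z_e(0)} .$$
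*In particular, the expected loss is $\Theta(T)$ if some leaf block contains no seed.*

*Proof.* A cascade tries each edge in at most one direction, so we may use one coin per edge. We construct hidden strengths $\theta_e(t)$ that never decrease.

Start with independent $\theta_e(0)\sim\mathrm{Beta}(a_e(0),d_e(0))$. In promotion $t+1$, make each edge $e$ live independently with probability $\theta_e(t)$. Let $\mathcal F_t$ record, for the first $t$ promotions, the adopters and the coins of edges having an adopting endpoint.

We maintain the following invariant: given $\mathcal F_t$, the $\theta_e(t)$ are independent and have laws $\mathrm{Beta}(a_e(t),d_e(t))$. Given $\mathcal F_t$, the edges are then live independently with probabilities $a_e/z_e$, as the model requires.

The event that the adopters form a given set depends only on the edges touching that set. After a promotion, the conditional laws are therefore still independent. They are $\mathrm{Beta}(a+1,d)$ for a recorded live edge, $\mathrm{Beta}(a,d+1)$ for a recorded dead edge, and unchanged for all other edges.

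These laws agree with the new counts, except at a dead edge whose endpoints both adopted. At such an edge, apply to $\theta_e$ the quantile map from $\mathrm{Beta}(a,d+1)$ to $\mathrm{Beta}(a+1,d)$. This map never decreases its argument, because the density ratio is proportional to the increasing function $x/(1-x)$. Leave all other hidden strengths unchanged. This restores the invariant.

Since the hidden strengths never decrease, neither does $\mathbb E|R_t|$. A dead separating edge cannot have two adopting endpoints, so its hidden strength is constant.

Now let $e$ be non-separating. It is confirmed whenever all other edges are live. Given $\mathcal F_t$, this has probability
$$\pi_t=\prod_{e'\ne e}\mathbb E[\theta_{e'}(t)\mid\mathcal F_t]\ge\prod_{e'\ne e}\mathbb E[\theta_{e'}(0)\mid\mathcal F_t].$$
By martingale convergence, the right side has an almost surely positive limit. Lemma 1(b) gives
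$$\sum_t\frac{\mathbb E[y_e(t)\pi_t]}{h+t+1}\le1.$$
The bounded supermartingale $y_e(t)$ converges, so its limit must be zero. Hence $\mathbb E\theta_e(t)\to1$.

With probability tending to one, all non-separating edges are thus live. In that case, $v$ adopts exactly when every edge of $C_v$ is live. Those edges keep their independent initial hidden strengths, which gives the formula. ∎

### B. Directed Networks

Let $G$ be strongly connected. For an arc $e=(u,v)$, let $a_e$ count the items owned by both users, and let $d_e$ count those owned by $u$ but not by $v$. Assume that the single coin of each arc satisfies (1). The case $f=y$ is the conditional-frequency rule.

Call a nonempty proper subset of $V$ *thin* if exactly one arc enters it. Assume that a thin set exists, and now let $\ell$ be the maximum number of pairwise disjoint thin sets. The next lemma is a special case of source location duality [11], [12]. We include a proof for completeness.

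**Lemma 4.** *Some set of $\ell$ users meets every thin set.*

*Proof.* Let $X_1,\dots,X_r$ be the minimal thin sets. If they are pairwise disjoint, choose one user from each.

Otherwise, note that any two of them that intersect have union $V$. If not, submodularity of in-degree would make their intersection thin, contradicting minimality.

Say that $X_1$ and $X_2$ intersect. Every further $X_i$ meets $X_1$, since otherwise $X_i\subsetneq X_2$. Hence every $X_i$ with $i\ne1$ contains $V\setminus X_1$. All pairs therefore intersect, and the complements $C_i=V\setminus X_i$ are pairwise disjoint.

Suppose that the $C_i$ cover $V$. Then $r\ge3$, because $X_1\cap X_2\neq\emptyset$. Exactly one arc leaves each $C_i$, so by strong connectivity these arcs join the $C_i$ in a directed cycle. But then $C_1\subsetneq X_2$ is thin, a contradiction. So some user lies in every $X_i$. ∎

**Theorem 4.** *With $k\ge2$ seeds available in every promotion, $L^*+1=\tilde\Theta(T^{s(1-\kappa)})$, where $\kappa=\min\{1,k/\ell\}$.*

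*Proof.* Delete $e=(u,v)$. Call it dormant if $u$ is not reached, tested if only $u$ is reached, and confirmed if both are reached. Lemmas 1 and 2 hold unchanged.

For the lower bound, let $e_1,\dots,e_\ell$ be the arcs entering $\ell$ disjoint thin sets. When all coins are live, $e_i$ is tested whenever its set contains no seed. The proof of Theorem 1 now applies with $I_j=1$ for all $j$ and $N=T$.

For the upper bound, use the users of Lemma 4 as representatives, with $P=T$ and $D=0$. The users that can reach $v$ without $e$ form either $V$ or a thin set, so they include a representative. That representative is seeded with probability at least $\kappa$. If it is seeded and all other arcs are live, then $e$ is confirmed. This replaces Lemma 3, and the proof of Theorem 2 applies. ∎

### C. Imperfect Preferences

We return to undirected networks with Jaccard strengths. In [1], the success probability of an attempt is the strength multiplied by a preference. If preferences stay below one, feedback can destroy ties that are not bridges.

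**Proposition 1.** *Suppose that all preferences are at most $q<1$. Let $W$ be a set of users that is never seeded and has $c$ boundary edges. The expected number of promotions that reach $W$ is at most $h(3T)^{qc}$. This is $o(T)$ whenever $c<1/q$.*

*Proof.* Let $N_t$ count the promotions up to $t$ that reach $W$. For a boundary edge $e$, let $U_{e,t}$ indicate that its outer endpoint is reached in $G-W$, and put $Q_e(t)=\sum_{j\le t}U_{e,j}$. Then $a_e(t)\le h+N_t$ and $z_e(t)\ge1+Q_e(t)$.

Given the past, the seeds and the coins in $G-W$, promotion $t$ reaches $W$ with probability at most $(h+N_{t-1})\xi_t$, where
$$\xi_t=q\sum_e\frac{U_{e,t}}{1+Q_e(t-1)}.$$
Hence $(h+N_t)\exp(-\sum_{j\le t}\xi_j)$ is a supermartingale. On every history, $\sum_{j\le T}\xi_j\le qc(1+\ln T)$. The bound follows. ∎

## VI. Conclusion

When tie strengths follow the similarity of adoptions, the best long campaign is governed by the bridges of the network. For IMIL, the optimal loss is $(T/H^\kappa)^s$ up to logarithmic factors. Early rotation through the leaf blocks attains this rate, and observing outcomes does not improve the exponent. We have not determined the optimal campaign for preferences bounded below one. Proposition 1 shows that cuts with more than one edge matter in that setting.

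## References

[1] Y.-W. Teng, Y. Shi, C.-H. Tai, D.-N. Yang, W.-C. Lee, and M.-S. Chen, "Influence maximization based on dynamic personal perception in knowledge graph," *ICDE*, 2021. arXiv:2010.07125.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," *KDD*, 2003.

[3] L. Sun, W. Huang, P. S. Yu, and W. Chen, "Multi-round influence maximization," *KDD*, 2018.

[4] Z. Wen, B. Kveton, M. Valko, and S. Vaswani, "Online influence maximization under independent cascade model with semi-bandit feedback," *NeurIPS*, 2017.

[5] W. Lu, W. Chen, and L. V. S. Lakshmanan, "From competition to complementarity: Comparative influence diffusion and maximization," *PVLDB*, 2015.

[6] A. Goyal, F. Bonchi, and L. V. S. Lakshmanan, "Learning influence probabilities in social networks," *WSDM*, 2010.

[7] D. Crandall, D. Cosley, D. Huttenlocher, J. Kleinberg, and S. Suri, "Feedback effects between similarity and social influence in online communities," *KDD*, 2008.

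[8] R. Pemantle, "A survey of random processes with reinforcement," *Probability Surveys*, vol. 4, 2007.

[9] V. Shah, J. Blanchet, and R. Johari, "Bandit learning with positive externalities," *NeurIPS*, 2018.

[10] V. Nadkarni, D. Manjunath, and S. Moharir, "Influencing bandits: Arm selection for preference shaping," arXiv:2403.00036, 2024.

[11] H. Ito, K. Makino, K. Arata, S. Honami, Y. Itatsu, and S. Fujishige, "Source location problem with flow requirements in directed networks," *Optimization Methods and Software*, vol. 18, 2003.

[12] M. Bárász, J. Becker, and A. Frank, "An algorithm for source location in directed graphs," *Operations Research Letters*, vol. 33, 2005.

[13] M. Granovetter, "The strength of weak ties," *American Journal of Sociology*, vol. 78, 1973.

[14] D. Centola and M. Macy, "Complex contagions and the weakness of long ties," *American Journal of Sociology*, vol. 113, 2007.

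[15] R. E. Tarjan, "A note on finding the bridges of a graph," *Information Processing Letters*, vol. 2, 1974.
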